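# Which Noise is a Kernel? A Converse to the Information Processing Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information processing equality of Williamson and Cranko converts attribute noise into a restriction of the model class. We ask whether the conversion can be reversed for the unit ball of a reproducing kernel Hilbert space: is the maximum mean discrepancy an unconstrained measure of information, observed through a fixed channel? It is if and only if the Gaussian process whose covariance is the kernel is bounded. We exhibit the channel and determine exactly how much the information that passes through it must be amplified. Every bounded kernel is a noise up to an error $\varepsilon$. The amplification then needed is the largest Gaussian width of $1/\varepsilon$ points, to within a factor $O(\sqrt{\log\log(1/\varepsilon)})$. For the Gaussian kernel on $\mathbb R^d$ it has exact order $\sqrt{\log(1/\varepsilon)}$. The lower bounds rest on a dimension-free stability theorem for the cosine transform, which needs quasi-polynomial accuracy where the classical estimates need exponential accuracy.

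## 1 Introduction

> *Training with noise is equivalent to Tikhonov regularization.*
> — title of Bishop (1995)

Noise regularises. Is a regulariser then a noise? Williamson and Cranko (2022) attach to an experiment $E$ an unconstrained information $\mathrm I_D(E)$, determined by a convex set $D$, and a constrained information $\mathrm I_{\mathcal F}(E)$, determined by a function class $\mathcal F$. For a channel $S$ they prove that
$$\mathrm I_{\mathcal F}(ES)=\mathrm I_{S\mathcal F}(E).$$
An unrestricted learner with noisy data is thus a restricted learner with clean data. In their §5.4 they suggest reading this backwards, so that choosing a kernel amounts to a hypothesis about noise, with the Gaussian kernel corresponding to additive Gaussian noise. They caution that this reading may mislead, and do not pursue it.

We take the suggestion literally. Given a kernel, we ask for a channel and an unconstrained information which together reproduce the kernel's information on every experiment. Such a pair exists for the Gaussian kernel on any bounded subset of $\mathbb R^d$, and the channel outputs a random function. On the whole of $\mathbb R^d$ no such pair exists.

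After fixing notation in §2, we settle the exact problem in §3. The stability theorem occupies §4, and §5 applies it to the approximate problem. We conclude in §6. Appendix A credits the precursors of the techniques.

### 1.1 The maximum mean discrepancy

Let $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$. The class of pairs $(f,-f)$, with $f=\langle h,\Phi(\cdot)\rangle$ and $|h|\le1$, has constrained information
$$\mathrm I_k(E)=\Big|\int\Phi\,\mathrm d(E_1-E_2)\Big|,$$
the *maximum mean discrepancy* (MMD). We seek $D$ and $S$ such that $\mathrm I_D(ES)=\mathrm I_k(E)$ for all $E$, exactly or up to an error $\varepsilon$.

It will turn out that $\mathrm I_D$ may be taken to be a multiple of the variational divergence. We call the least possible multiple the *amplification* $\Gamma_\varepsilon(k)$. Its reciprocal measures how much testing advantage per unit of MMD the channel can retain. Theorems 3 and 11 divide bounded kernels into three kinds.

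| Kernel | Exact equality | $\Gamma_\varepsilon(k)$ as $\varepsilon\to0$ |
|---|---|---|
| Gaussian process bounded | yes | bounded |
| process unbounded, $\Phi(X)$ precompact | no | unbounded, $o(\sqrt{\log(1/\varepsilon)})$ |
| $\Phi(X)$ not precompact | no | $\Theta(\sqrt{\log(1/\varepsilon)})$ |

### 1.2 Noise and model classes — earlier work

Bishop (1995) related small additive noise to a penalty. Iacovissi, Lu and Williamson (2026) extend the information processing equality to general Markovian corruptions. Both start from the noise and derive the learning problem.

Gopalan, Prabhakaran and Tankala (2026) do start from a model class, and express its optimal loss through a channel. Their channel acts on labels and depends on the data distribution, whereas ours acts on attributes and must serve all distributions at once. Agrawal and Horel (2021) give optimal inequalities between $\phi$-divergences and integral probability metrics, with no channel between them. We know of no earlier criterion for MMD to be a noisy divergence.

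## 2 Technical Background and Notation

We write $|\cdot|$ for Hilbert norms, $\|u\|$ for the total variation norm of a signed measure, and $\|\cdot\|_2$ for the $L_2$ norm of a random variable. The letters $c,C$ denote positive universal constants that may change from line to line.

The *support function* of $D\subseteq\mathbb R^n$ is $\sigma_D(x)=\sup_{d\in D}\langle d,x\rangle$. An *experiment* is a tuple $E=(E_1,\dots,E_n)$ of probability measures on a measurable space $X$. A *channel* is a Markov kernel $S\colon X\rightsquigarrow Y$ into any measurable space, and $ES=(E_1S,\dots,E_nS)$. The *$D$-information* and *$\mathcal F$-information* are
$$\mathrm I_D(E)=\int\sigma_D\Big(\frac{\mathrm dE}{\mathrm d\mu}\Big)\mathrm d\mu,\qquad \mathrm I_{\mathcal F}(E)=\sup_{f\in\mathcal F}\sum_i\int f_i\,\mathrm dE_i,$$
where $\mu$ dominates $E$. We assume that $\sigma_D$ is finite on the open positive orthant and that $\sigma_D(1_n)=0$.

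Except in §3.3 we take $n=2$. Then $\mathrm I_D$ is the $\phi$-divergence with $\phi(t)=\sigma_D(t,1)$, and we put
$$\kappa(D)=\tfrac12\big(\phi'(1+)-\phi'(1-)\big).$$
The *variational divergence* $\mathrm I_{\rm var}(E)=\|E_1-E_2\|$ has $\kappa=1$.

Throughout, $\Phi$ is a bounded, measurable, nonconstant map from $X$ to a separable Hilbert space, scaled so that $\Phi(X)$ has diameter $1$. Put $\|u\|_k=|\int\Phi\,\mathrm du|$. Let $(e_i)$ be an orthonormal basis, let $\omega=(g_i)$ be a standard Gaussian sequence with law $\mathbb P$, and put
$$G_x=\sum_i g_i\langle e_i,\Phi(x)\rangle,$$
with the value $0$ where the series diverges. This process is jointly measurable and has covariance $k$. The variable $G_u=\int G_x\,u(\mathrm dx)$ is centred Gaussian with variance $\|u\|_k^2$, so
$$\|u\|_k=\sqrt{\pi/2}\;\mathbb E|G_u|.\tag{1}$$
The *Gaussian widths* are
$$w(A)=\mathbb E\max_{x\in A}G_x,\qquad W(N)=\sup_{|A|\le N}w(A),\qquad W=\sup_NW(N).$$
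The process has a version with bounded paths precisely when $W<\infty$.

We use three standard facts. For the first two see Ledoux and Talagrand (1991) and Boucheron, Lugosi and Massart (2013).

* **(F1)** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. The maximum of $N$ centred Gaussian variables of variance at most $r^2$ has mean at most $r\sqrt{2\log N}$.
* **(F2)** (Sudakov.) If the points $\Phi(x)$, $x\in A$, are pairwise at distance at least $r$, then $w(A)\ge cr\sqrt{\log|A|}$.
* **(F3)** (Molchanov, Schmutz and Stucki, 2014, Theorem 2.) If integrable random vectors in $\mathbb R^d$ satisfy $\mathbb E|\langle h,\xi\rangle|=\mathbb E|\langle h,\xi'\rangle|$ for all $h$, then $\mathbb Ef(\xi)=\mathbb Ef(\xi')$ for every continuous, even, positively homogeneous $f$.

## 3 Exact Equalities — the Noise behind a Kernel

### 3.1 From $D$-information to variational divergence

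**Definition 1.** For $\varepsilon\ge0$, the pair $(D,S)$ *$\varepsilon$-realises* $k$ if
$$|\mathrm I_D(ES)-\mathrm I_k(E)|\le\varepsilon\,\mathrm I_{\rm var}(E)\quad\text{for all }E.$$
The *amplification* $\Gamma_\varepsilon(k)$ is the infimum of $\kappa(D)$ over such pairs, with $\inf\emptyset=\infty$.

Although $D$ is arbitrary, only the kink of $\phi$ at $1$ matters.

**Lemma 2.** *If $(D,S)$ $\varepsilon$-realises $k$ and $\kappa=\kappa(D)$, then*
$$\big|\,\kappa\|uS\|-\|u\|_k\big|\le\varepsilon\|u\|\quad\text{whenever }u(X)=0.\tag{2}$$
*Conversely, if (2) holds then $\kappa\,\mathrm I_{\rm var}$ and $S$ $\varepsilon$-realise $k$.*

*Proof.* Assume $\|u\|=1$, let $\mu=|u|$, and put $E^\alpha=(\mu+\alpha u,\mu)$ for $0<\alpha<1/2$. The density $v=\mathrm d(uS)/\mathrm d(\mu S)$ lies in $[-1,1]$ and has mean zero. Since $\phi$ is Lipschitz on $[1/2,3/2]$, as $\alpha\to0$ we have
$$\frac{\mathrm I_D(E^\alpha S)}\alpha=\int\frac{\phi(1+\alpha v)}\alpha\,\mathrm d(\mu S)\to\int\big(\phi'(1+)v_+-\phi'(1-)v_-\big)\mathrm d(\mu S)=\kappa\|uS\|.$$
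Also $\mathrm I_k(E^\alpha)=\alpha\|u\|_k$ and $\mathrm I_{\rm var}(E^\alpha)=\alpha$, which gives (2). The converse is immediate. ∎

Taking $u=\delta_x-\delta_y$ in (2) shows that
$$\Gamma_\varepsilon(k)\ge\tfrac12-\varepsilon.\tag{3}$$
In particular, no divergence with $\phi$ differentiable at $1$ realises a kernel exactly.

Channels are conveniently described by nonnegative processes. If $\zeta_x(\omega)\ge0$ is jointly measurable and $\mathbb E\zeta_x=\kappa>0$ for all $x$, then
$$S(x,\mathrm d\omega)=\kappa^{-1}\zeta_x(\omega)\,\mathbb P(\mathrm d\omega)\quad\text{satisfies}\quad\kappa\|uS\|=\mathbb E\Big|\int\zeta_x\,u(\mathrm dx)\Big|.\tag{4}$$
Conversely, suppose (2) holds and $A\subseteq X$ is finite. Take densities of the measures $\kappa S(x,\cdot)$, $x\in A$, with respect to a dominating probability measure. They form a random vector $\zeta\in\mathbb R^A$ with
$$\zeta_x\ge0,\qquad\mathbb E\zeta_x=\kappa,\qquad\big|\,\mathbb E|\langle u,\zeta\rangle|-\|u\|_k\big|\le\varepsilon\sum_x|u_x|\quad\text{for }u\perp1_A.\tag{5}$$

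### 3.2 The equality

Fix a countable $X_0\subseteq X$ with $\Phi(X_0)$ dense in $\Phi(X)$, and put $G^+=\sup_{X_0}G_x$ and $G^-=\inf_{X_0}G_x$. For each $x\in X$ we have $G^-\le G_x\le G^+$ almost surely, because $G_x$ is a limit in probability of variables indexed by $X_0$. By monotone convergence, $\mathbb EG^+=-\mathbb EG^-=W$.

**Theorem 3.** *There exist $D$ and $S$ with $\mathrm I_D(ES)=\mathrm I_k(E)$ for all $E$ if and only if $W<\infty$. In that case*
$$\mathrm I_k(E)=\sqrt{\pi/2}\;W\,\mathrm I_{\rm var}(ES_k),\qquad S_k(x,\mathrm d\omega)=\frac{G_x(\omega)-G^-(\omega)}{W}\,\mathbb P(\mathrm d\omega).\tag{6}$$
*The least amplification is attained, and equals*
$$\Gamma_0(k)=\sqrt{\pi/2}\,(W-\Delta),\qquad\Delta=\inf_v\mathbb E\Big|\frac{G^++G^-}2-G_v\Big|\le1,$$
*where $v$ ranges over finitely supported signed measures of total mass one.*

*Proof.* Suppose $W<\infty$. Then (6) follows from (1) and (4) with $\zeta_x=\sqrt{\pi/2}\,(G_x-G^-)_+$, since $G^-$ cancels when $u(X)=0$.

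To improve the constant, write $G^\circ=(G^++G^-)/2$ and fix $x_0\in X_0$. The number $\Delta$ is the $L_1$ distance from $G^\circ-G_{x_0}$ to the span of the increments $G_x-G_y$. By the Hahn–Banach theorem there is a random variable $\theta$ with $|\theta|\le1$ and
$$\mathbb E\,\theta(G^\circ-G_x)=\Delta\quad\text{for all }x.$$
The variables $G^\circ-G_x$ are odd in $\omega$, so we may replace $\theta$ by its odd part. Put
$$\zeta_x=\sqrt{\pi/2}\,(1+\theta)(G_x-G^-)_+.$$
Now $G_x-G^-=(G_x-G^\circ)+\frac12(G^+-G^-)$, and both $G^+-G^-$ and $|G_u|$ are even. Hence $\mathbb E\zeta_x=\sqrt{\pi/2}\,(W-\Delta)$, and $\mathbb E|\int\zeta_x\,u(\mathrm dx)|=\|u\|_k$ when $u(X)=0$. The mean is positive because $\Phi$ is nonconstant. So (4) gives an exact realisation with the stated amplification.

Conversely, suppose $k$ has an exact realisation. Take a finite $A$, a vector $\zeta$ as in (5) with $\varepsilon=0$, and $v\in\mathbb R^A$ with sum one. Define
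$$f(z)=\min\{\max z-\langle v,z\rangle,\ \langle v,z\rangle-\min z\}=\frac{\max z-\min z}2-\Big|\frac{\max z+\min z}2-\langle v,z\rangle\Big|.$$
This function is continuous, even, positively homogeneous, and unchanged by adding a multiple of $1_A$. By (1) and (5), fact (F3) applies to the projections of $\zeta$ and $\sqrt{\pi/2}\,(G_x)_{x\in A}$ onto $1_A^\perp$. Writing $G_A^\circ=(\max_AG+\min_AG)/2$, we obtain
$$\sqrt{\pi/2}\,\big(w(A)-\mathbb E|G_A^\circ-G_v|\big)=\mathbb Ef(\zeta)\le\mathbb E\langle v,\zeta\rangle=\kappa.\tag{7}$$
For $x_0\in A$, the variable $G_A^\circ-G_{x_0}$ is centred and $1$-Lipschitz in $\omega$, so its mean absolute value is at most $1$ by (F1). Thus (7) bounds $w(A)$ uniformly in $A$, and $W<\infty$. Finally let $A$ increase to $X_0\cup\operatorname{supp}v$. Dominated convergence gives $\kappa\ge\sqrt{\pi/2}\,(W-\Delta)$ and $\Delta\le1$. ∎

**Remark 4.** On input $x$, the channel $S_k$ outputs a sample path of $G$, favouring paths that are high at $x$. For $|f|\le1$, the function $WS_kf$ equals $\langle h,\Phi(\cdot)\rangle$ plus a constant, where $h=\sum_i\mathbb E[fg_i]e_i$. These vectors $h$ fill the ball of radius $\sqrt{2/\pi}$, as one sees by taking $f$ to be a multiple of the sign of a Gaussian linear form. Up to scale and additive constants, the kernel's unit ball is therefore the image under $S_k$ of *all* randomised classifiers.

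**Example 5.** For $k(x,y)=\min(x,y)$ on $[0,1]$, the process is Brownian motion $B$ and $W=\sqrt{2/\pi}$. Thus the Cramér distance between distribution functions $F_1,F_2$ satisfies
$$\Big(\int_0^1(F_1-F_2)^2\Big)^{1/2}=\|E_1S_k-E_2S_k\|,$$
where $S_k(x,\cdot)$ has density $\sqrt{\pi/2}\,(B_x-\min B)$ with respect to Wiener measure.

The Gaussian, Laplace and Matérn kernels have processes with continuous paths, so they are exactly realisable on bounded subsets of $\mathbb R^d$. On all of $\mathbb R^d$ their feature sets contain infinite separated subsets. By (F2) they are then not realisable, whatever the channel and whatever the measure of information.

### 3.3 More than two labels

The phenomenon is special to binary experiments. The natural class for $n$ labels is
$$\mathcal F_k^n=\Big\{(\langle h_i,\Phi(\cdot)\rangle)_{i\le n}:\ \sum_ih_i=0,\ \sum_i|h_i|^2\le1\Big\}.$$

**Proposition 6.** *If $n\ge3$ and $\Phi(X)$ is not contained in a line, then no $D$ and $S$ satisfy $\mathrm I_D(ES)=\mathrm I_{\mathcal F_k^n}(E)$ for all $E$.*

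*Proof.* Suppose they do. Choose finitely supported $u_1,u_2$ of mass zero such that the vectors $\int\Phi\,\mathrm du_j$ are orthonormal. Let $\mu$ be uniform on the union of their supports. Then $v=(\mathrm d(u_jS)/\mathrm d(\mu S))_{j=1,2}$ is a bounded random vector under $\mu S$.

For $a_1,a_2\in1_n^\perp$, apply the equality to $E_i=\mu\pm\alpha(a_{1i}u_1+a_{2i}u_2)$, average over the sign, divide by $\alpha$ and let $\alpha\to0$. If $\psi$ denotes the even part of the directional derivative of $\sigma_D$ at $1_n$, this gives
$$\mathbb E\,\psi(v_1a_1+v_2a_2)=(|a_1|^2+|a_2|^2)^{1/2}.$$
Taking $a_j=b_ja$ yields $\psi(a)\,\mathbb E|\langle b,v\rangle|=|a||b|$. Hence $\psi=\lambda|\cdot|$ on $1_n^\perp$ for some $\lambda$, and $\lambda\mathbb E|\langle b,v\rangle|=|b|$. Averaging over the unit circle gives $\lambda\mathbb E|v|=\pi/2$. But orthonormal $a_1,a_2$ give $\lambda\mathbb E|v|=\sqrt2$. ∎

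## 4 Stability — Gaussian Widths from Absolute Moments

For $\varepsilon>0$ we need a quantitative form of (F3) that does not deteriorate with the dimension. Let $g$ be standard Gaussian in $\mathbb R^d$. Call a random vector $\xi$ *$\delta$-round* if
$$\big|\,\mathbb E|\langle h,\xi\rangle|-\mathbb E|\langle h,g\rangle|\,\big|\le\delta|h|\quad\text{for all }h.$$
In this section $T$ is a finite subset of the unit ball with $0\in\operatorname{conv}T$, and
$$\underline\sigma_T(x)=\min\{\sigma_T(x),\sigma_T(-x)\}\ge0.$$
We need the minimum because roundness cannot distinguish $\xi$ from $-\xi$, while (5) bounds $\zeta$ on one side only.

**Theorem 7.** *Let $\xi$ be $\delta$-round.*

*(a) If $|T|\le N$, $N\ge16$ and $\delta\le N^{-C\log\log N}$, then*
$$\mathbb E\,\underline\sigma_T(\xi)\ge c\,\mathbb E\sigma_T(g)-C.$$

*(b) If $T$ is the regular simplex $\{e_i-1_N/N\}_{i\le N}$ in the space $1_N^\perp$, $N\ge C$ and $\delta\le N^{-C}$, then $\mathbb E\,\underline\sigma_T(\xi)\ge c\sqrt{\log N}$.*

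The proof constructs a test function that vanishes where $\sigma_T$ is small and is close to $1$ in mean square under a rotation-invariant law. Roundness then transfers the second property to $\xi$.

### 4.1 What roundness can test

Let $\mathcal A$ consist of the functions $\psi(x)=\int e^{\mathrm i\langle h,x\rangle}\lambda(\mathrm dh)$, with $\lambda$ a complex measure, for which
$$\|\psi\|_{\mathcal A}=\int(1+|h|)\,|\lambda|(\mathrm dh)<\infty.$$
This is a Banach algebra under pointwise multiplication.

Roundness does not determine the law of the length of $\xi$, so we give $\xi$ a new length. Put $\varrho(x)=|x|/\sqrt d$ and assume $\delta\le1/4$. Averaging the definition of roundness over Gaussian $h$ gives
$$|\mathbb E\varrho(\xi)-\mathbb E\varrho(g)|\le2\delta.\tag{8}$$
Since $\sqrt{2/\pi}\le\mathbb E\varrho(g)\le1$, we have $\mathbb E\varrho(\xi)\ge1/4$. Define a symmetric random vector $\Theta_\xi$ on the sphere $\{\varrho=1\}$ by
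$$\mathbb Ef(\Theta_\xi)=\mathbb E\big[\varrho(\xi)f(\pm\xi/\varrho(\xi))\big]\big/\mathbb E\varrho(\xi),$$
where the sign is fair and independent. In particular $\Theta_g$ is uniform.

For an integer $m\ge1$, let $R>0$ be independent of everything else, with density $Z_m^{-1}r^{2m-2}(1+r^2)^{-2m}$. Put $V_\xi=R\Theta_\xi$. Integrating over $[1,2]$ gives $Z_m\ge\frac12(2/5)^{2m}$, and so $\mathbb ER^{2m}\le2/Z_m\le e^{Cm}$. Since $r/(1+r^2)$ has its unique maximum at $1$, we have $R\to1$ in probability as $m\to\infty$.

**Lemma 8.** *For $\varphi\in\mathcal A$ and integers $0\le j\le2m-2$,*
$$\big|\mathbb E(\varrho^{-j}\varphi)(V_\xi)-\mathbb E(\varrho^{-j}\varphi)(V_g)\big|\le e^{Cm}\delta\,\|\varphi\|_{\mathcal A}.$$

*Proof.* Let $\psi\in\mathcal A$ satisfy $\psi(0)=0$. The identity $\int_0^\infty(1-\cos ry)r^{-2}\,\mathrm dr=\pi|y|/2$ and Fubini's theorem give
$$\nu_\xi(\psi):=\mathbb E\int_0^\infty\frac{\psi(r\xi)+\psi(-r\xi)}{2r^2}\,\mathrm dr=-\frac\pi2\int\mathbb E|\langle h,\xi\rangle|\,\lambda(\mathrm dh).$$
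Hence
$$|\nu_\xi(\psi)-\nu_g(\psi)|\le2\delta\|\psi\|_{\mathcal A},\qquad|\nu_g(\psi)|\le2\|\psi\|_{\mathcal A}.\tag{9}$$

The function $a=(1+\varrho^2)^{-1/2}$ is the characteristic function of $g_0g/\sqrt d$, where $g_0$ is an independent standard normal variable. Summing $l$ independent copies shows that $\|a^l\|_{\mathcal A}\le1+\sqrt l$. Put $b=\varrho a$. Then
$$b^2=1-a^2,\qquad b^3=\sum_{l\ge0}\binom{3/2}{l}(-a^2)^l.$$
The coefficients are $O(l^{-5/2})$, so both functions have norm at most $C$. Thus $\|b^l\|_{\mathcal A}\le C^l$ for every $l\ge2$.

Now take $\psi=a^{2m+j}b^{2m-j}\varphi=\varrho^{2m-j}(1+\varrho^2)^{-2m}\varphi$. It vanishes at $0$ and has norm at most $e^{Cm}\|\varphi\|_{\mathcal A}$. The substitution $r\mapsto r/\varrho(\xi)$ gives
$$\nu_\xi(\psi)=Z_m\,\mathbb E\varrho(\xi)\;\mathbb E(\varrho^{-j}\varphi)(V_\xi),$$
and likewise for $g$. The lemma follows from (8), (9) and the lower bounds on $Z_m$ and $\mathbb E\varrho(\xi)$. ∎

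### 4.2 Selection rules as witnesses

A *selection rule* is a family of measurable functions $p_t\ge0$ on $\mathbb R^d$, indexed by $t\in T$, with sum one. A *monomial* of degree $j$ is a product $\prod_{l\le j}\langle s_l,x\rangle$ with $|s_l|\le1$. A real linear combination of monomials, with coefficients $c_\alpha$ and degrees $j_\alpha$, has *weight*
$$\sum_\alpha|c_\alpha|\big(j_\alpha(1+j_\alpha/d)\big)^{j_\alpha/2}\qquad(0^0=1).$$

**Lemma 9.** *Let $m\ge C$ and $\tau\ge200$. Let $p$ be a selection rule, and let $(q_t)_{t\in T}$ be combinations of monomials of degree less than $m$, of total weight at most $e^m$. Suppose that*
$$\Big\|\sum_t|p_t(g)-q_t(g)|\Big\|_2\le\frac1{20},\qquad\mathbb E\sum_tp_t(g)\mathbf 1\{\langle t,g\rangle<\tau\}\le\frac1{400}.\tag{10}$$
*Then every $e^{-Cm}$-round $\xi$ satisfies $\mathbb E\,\underline\sigma_T(\xi)\ge\tau/3200$.*

*Proof.* **The test function.** Let $\chi\colon\mathbb R\to[0,1]$ be smooth, zero below $\tau/200$ and one above $\tau/100$, with its first two derivatives bounded by $C$. Realise $\Theta_g$ as $g/\varrho(g)$, so that $\varrho(g)$ is independent of $V_g$.

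The variable $H=\sum_t\chi(\langle t,V_g\rangle)p_t(g)$ lies in $[0,1]$. For large $m$,
$$\mathbb E(1-H)^2\le\mathbb E(1-H)\le\tfrac1{400}+\mathbb P(R<\tfrac12)+\mathbb P(\varrho(g)>50)\le\tfrac1{256}.$$
Replace $p_t$ by $q_t$ in $H$, and take the conditional expectation given $V_g$. The result is $F_1(V_g)$, where
$$\|1-F_1(V_g)\|_2\le\tfrac1{16}+\tfrac1{20}$$
and $F_1(x)$ is a sum of terms
$$\bar c\,\varrho(x)^{-j}\,\chi(\langle t,x\rangle)\prod_{l\le j}\langle s_l,x\rangle,\qquad j<m.\tag{11}$$
Each $\bar c$ is the original coefficient times $\mathbb E\varrho(g)^j$. Since
$$\mathbb E\varrho(g)^j\le\big(\mathbb E\varrho(g)^{2j}\big)^{1/2}=\prod_{l=0}^{j-1}(1+2l/d)^{1/2}\le(1+j/d)^{j/2},$$
we have $\sum|\bar c|\,j^{j/2}\le e^m$.

**Truncation.** Fix a smooth $\eta\colon\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Let $M=C_1\sqrt m$. Define $F$ by multiplying each term (11) by $\eta(\langle t,x\rangle/M)\prod_l\eta(\langle s_l,x\rangle/M)$.

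For $|s|\le1$ and integers $l\ge1$ we have $\mathbb E\langle s,\Theta_g\rangle^{2l}\le\mathbb E\langle s,g\rangle^{2l}\le(2l)^l$. By Markov's inequality, a given term is altered at $V_g$ with probability at most
$$m\,\mathbb ER^{2m}\,(2m)^mM^{-2m}\le e^{-12m},$$
provided $C_1$ is a large enough universal constant. By Hölder's inequality the term (11), evaluated at $V_g$, has $L_4$ norm at most $|\bar c|(4j)^{j/2}$. Hence $\|(F-F_1)(V_g)\|_2\le2^me^me^{-3m}\le e^{-m}$, and
$$\mathbb E(1-F(V_g))^2\le\tfrac1{64}.$$

**Transfer.** On the real line, $y\,\eta(y/M)$ has $\mathcal A$-norm at most $CM$, by scaling. So does $\chi(y)\eta(y/M)$, because the Sobolev $H^2$ norm controls the $\mathcal A$-norm by Cauchy–Schwarz. Composition with $\langle s,\cdot\rangle$ does not increase the norm when $|s|\le1$. Therefore $F=\sum_{j<m}\varrho^{-j}\varphi_j$ with
$$\sum_j\|\varphi_j\|_{\mathcal A}\le\sum|\bar c|(CM)^{j+1}\le e^{Cm},$$
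where we used $y^j\le j^{j/2}e^{y^2/2}$ for $y\ge0$. Expand $(1-F)^2$ and apply Lemma 8 to each term. If $\xi$ is $e^{-Cm}$-round with $C$ large enough, then
$$\mathbb E(1-F(V_\xi))^2\le\tfrac1{32}.$$

Now $F(x)=0$ whenever $\sigma_T(x)\le\tau/200$. Since $V_\xi$ is symmetric, it follows that $\mathbb P(\underline\sigma_T(V_\xi)\le\tau/200)\le1/16$. Also $\mathbb P(R>2)\le1/4$ for large $m$. So $\underline\sigma_T(\Theta_\xi)\ge\tau/400$ with probability at least $1/2$. As $\underline\sigma_T$ is even and homogeneous,
$$\mathbb E\,\underline\sigma_T(\xi)=\mathbb E\varrho(\xi)\;\mathbb E\,\underline\sigma_T(\Theta_\xi)\ge\tau/3200.\qquad∎$$

### 4.3 Proof of Theorem 7

**(a)** We select a near maximiser after observing $g$ through noise. Put $w=\mathbb E\sigma_T(g)$ and $\beta=\log N$, and let
$$\gamma_t(y)=\frac{e^{\beta\langle t,y\rangle}}{\sum_{s\in T}e^{\beta\langle s,y\rangle}},\qquad p_t(x)=\mathbb E\,\gamma_t\big(\tfrac12x+\tfrac{\sqrt3}2g'\big),$$
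where $g'$ is an independent copy of $g$.

Let $y=\frac12g+\frac{\sqrt3}2g'$ and draw $t^*$ from $\gamma(y)$. Then $g=\frac12y+\frac{\sqrt3}2y'$, where $y'$ is standard Gaussian and independent of $(y,t^*)$. The entropy of $\gamma(y)$ is at most $\log N$, so the nonnegative variable $\sigma_T(y)-\langle t^*,y\rangle$ has mean at most $1$. By (F1), $\mathbb E|\sigma_T(y)-w|\le1$. Hence
$$\mathbb E|\langle t^*,g\rangle-w/2|\le2.$$
The second condition in (10) therefore holds with $\tau=w/2-800$. If $\tau<200$ there is nothing to prove.

The Hermite component of degree $j$ of $p_t$ is $2^{-j}$ times that of $\gamma_t$, and equals
$$x\mapsto\frac{2^{-j}}{j!}\,\mathbb E\,\nabla^j\gamma_t(g)[x+\mathrm ig',\dots,x+\mathrm ig'].\tag{12}$$
Let $q_t$ be the sum of the components with $j<J=\lceil\log_2(20N)\rceil$. Then $\|p_t(g)-q_t(g)\|_2\le2^{-J}$, which gives the first condition in (10).

It remains to bound the weight. We have $\nabla\gamma_t=\beta\gamma_t(t-\sum_s\gamma_ss)$. By induction, $\nabla^j\gamma_t$ is a sum of tensors $s_1\otimes\dots\otimes s_j$ with $s_l\in T$, each multiplied by $\pm\beta^j$ and by at most $j+1$ factors $\gamma_s$. One more derivative multiplies the sum of the absolute values of these coefficients by at most $2\beta(j+1)$. That sum is therefore at most $(2\beta)^jj!\,\gamma_t$.

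Each $\mathbb E\prod_{l\le j}\langle s_l,x+\mathrm ig'\rangle$ is a combination of at most $2^j$ monomials, with real coefficients bounded by $j^{j/2}$. Each of these monomials has weight at most $J^j$. By (12), the total weight of the $q_t$ is at most
$$\sum_{j<J}(2\beta)^jJ^{3j/2}\le\exp(C\log N\log\log N).$$
Apply Lemma 9 with $m=\lceil C\log N\log\log N\rceil$.

**(b)** Put $\beta^2=\frac12\log N$, and let
$$z_t(x)=N^{-1}e^{\beta\langle t,x\rangle-\beta^2|t|^2/2},\qquad Z=\sum_tz_t,\qquad p_t=z_t/Z.$$
Then $\sum_t|p_t-z_t|=|1-Z|$ and $\mathbb EZ(g)=1$. Distinct vertices have negative inner products, so
$$\mathbb EZ(g)^2=N^{-2}\sum_{s,t}e^{\beta^2\langle s,t\rangle}\le1+N^{-1/2}.$$

Let $m=\lceil30\log N\rceil$, and let $q_t$ be the Taylor polynomial of $z_t$ of degree $m-1$. For $j\ge1$, the Taylor term of degree $j$ has $L_2$ norm at most
$$N^{-1}\beta^j(2j)^{j/2}/j!\le N^{-1}\big(m/(4j)\big)^{j/2}.$$
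The same bound holds for its weight when $j\le d=N-1$. For large $N$, the total weight is thus at most $me^{m/8}\le e^m$. Moreover $\sum_t\|z_t(g)-q_t(g)\|_2\le2^{1-m}$, so the first condition in (10) holds.

With $\tau=\beta/2$, a Gaussian change of measure bounds the second expression in (10) by
$$\mathbb E|1-Z(g)|+\mathbb P\big(\beta|t|^2+|t|g_0<\beta/2\big),\qquad|t|^2=1-1/N.$$
This tends to zero as $N\to\infty$, and Lemma 9 applies. ∎

**Remark 10.** Polynomial accuracy is necessary in Theorem 7(a). Clipping each coordinate of $g$ to $[-L,L]$ gives an $e^{-L^2/4}$-round vector, because the parts removed are independent and centred, with variance at most $e^{-L^2/2}$. For $T=\{\pm e_i\}$ this vector has $\sigma_T\le L$, whereas $\mathbb E\sigma_T(g)$ has order $\sqrt{\log N}$. So the exponent in (a) is optimal up to the factor $\log\log N$.

## 5 Approximate Equalities — Every Kernel is Nearly a Noise

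Call $A\subseteq X$ an *$r$-net* if every point of $\Phi(X)$ is within distance $r$ of $\Phi(A)$. Let $r_\infty$ be the infimum of the $r$ for which a finite $r$-net exists. It vanishes precisely when $\Phi(X)$ is precompact.

**Theorem 11.** *Let $0<\varepsilon\le1/16$.*

*(a) We have $\Gamma_\varepsilon(k)\le\sqrt{\pi\log(1/\varepsilon)}$ and*
$$\frac{c\,W(1/\varepsilon)}{\sqrt{\log\log(1/\varepsilon)}}\ \le\ \Gamma_\varepsilon(k)\ \le\ C\,W(1/\varepsilon).$$

*(b) If $N\ge16$ and $\varepsilon\le N^{-C\log\log N}$, then $\Gamma_\varepsilon(k)\ge c\,W(N)$. Hence $\Gamma_\varepsilon(k)$ stays bounded as $\varepsilon\to0$ only if $k$ is exactly realisable.*

*(c) We have*
$$c\,r_\infty\le\liminf_{\varepsilon\to0}\frac{\Gamma_\varepsilon(k)}{\sqrt{\log(1/\varepsilon)}}\le\limsup_{\varepsilon\to0}\frac{\Gamma_\varepsilon(k)}{\sqrt{\log(1/\varepsilon)}}\le\sqrt\pi\,r_\infty.$$

*Proof.* **Upper bounds.** Let $A$ be a finite $r$-net with $0<r\le1$. Let $x\mapsto\hat x\in A$ be a measurable nearest-point map, and put $L=\sqrt{2\log(1/\varepsilon)}$. Write $[\,\cdot\,]$ for clipping to $[-rL,rL]$, and define
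$$\zeta_x=\sqrt{\pi/2}\,\Big(G_{\hat x}-\min_AG+[G_x-G_{\hat x}]+rL\Big)\ge0.$$
The clipped term is symmetric, so $\mathbb E\zeta_x=\sqrt{\pi/2}\,(w(A)+rL)$ for every $x$. Clipping changes $G_x-G_{\hat x}$ in $L_1$ by at most
$$r\,\mathbb E(|g_0|-L)_+\le\sqrt{2/\pi}\,e^{-L^2/2}=\sqrt{2/\pi}\,\varepsilon.$$
By (1), the channel (4) satisfies (2). Thus
$$\Gamma_\varepsilon(k)\le\sqrt{\pi/2}\;w(A)+r\sqrt{\pi\log(1/\varepsilon)}.\tag{13}$$
This also holds for $r>1$, since every nonempty set is a $1$-net. A single point gives the first bound in (a). Fixing $r>r_\infty$ and letting $\varepsilon\to0$ gives the upper bound in (c).

For an integer $N\ge2$ put $r_N=CW(N)/\sqrt{\log N}$. By (F2) there is no $r_N$-separated set of $N$ points, so a maximal $r_N$-separated set is an $r_N$-net with fewer than $N$ points. Taking $N=\lfloor1/\varepsilon\rfloor$ in (13) gives $\Gamma_\varepsilon(k)\le CW(1/\varepsilon)$. The same net and (F1) give, for $N'\ge N$,
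$$W(N')\le W(N)+r_N\sqrt{2\log N'}\le C\sqrt{\frac{\log N'}{\log N}}\;W(N).\tag{14}$$

**Lower bounds in (a) and (b).** Take an $\varepsilon$-realisation, a set $A$ with $|A|\le N$, and $\zeta$ as in (5). Let $\zeta'$ and $G'$ be the projections of $\sqrt{2/\pi}\,\zeta$ and $(G_x)_{x\in A}$ onto $1_A^\perp$. Then (1) and (5) give
$$\mathbb E\max_x(-\zeta'_x)\le\kappa,\qquad\big|\,\mathbb E|\langle u,\zeta'\rangle|-\mathbb E|\langle u,G'\rangle|\,\big|\le\varepsilon\sqrt N\,|u|\quad(u\in\mathbb R^A).\tag{15}$$
Let $K$ be the covariance matrix of $G'$, and let $\Pi$ project onto its eigenspaces with eigenvalue at least $\varepsilon$. In the range of $\Pi$ put
$$\xi=K^{-1/2}\Pi\zeta',\qquad g=K^{-1/2}\Pi G',\qquad t_x=K^{1/2}\Pi e_x,\qquad T=\{t_x\}_{x\in A}.$$
Then $g$ is standard Gaussian, and $\xi$ is $\sqrt{N\varepsilon}$-round by (15). Also $|t_x|^2\le K_{xx}\le1$ and $\sum_xt_x=0$. Finally $\langle t_x,\xi\rangle=(\Pi\zeta')_x$ and $\langle t_x,g\rangle=(\Pi G')_x$.

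By (15), each coordinate of $G'-\Pi G'$ and of $\zeta'-\Pi\zeta'$ has mean absolute value at most $\sqrt\varepsilon+\varepsilon\sqrt N$. Under the hypothesis of (b) this is at most $1/N$. Hence
$$\mathbb E\sigma_T(g)\ge w(A)-1,\qquad\mathbb E\,\underline\sigma_T(\xi)\le\kappa+1.$$
Theorem 7(a) gives $\kappa\ge c\,w(A)-C$, which is trivial if $\Pi=0$. Since $\kappa\ge1/4$ by (3), the additive constant can be absorbed. This proves (b).

For $\varepsilon$ below a universal constant, apply (b) with $\log N$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and then (14) with $N'=\lfloor1/\varepsilon\rfloor$. This gives the lower bound in (a). For the remaining $\varepsilon$ it follows from (3) and (F1).

**Lower bound in (c).** Let $0<r_0<r_\infty$, so that $\Phi(X)$ contains an infinite $r_0$-separated set. Fix $N$ and $\varepsilon$. By Ramsey's theorem there are a set $A$ of $N$ points and a number $r\ge r_0/\sqrt2$ such that all squared distances between distinct points of $\Phi(A)$ are within $\varepsilon^2$ of $2r^2$. For $u\perp1_A$,
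$$\|u\|_k^2=-\tfrac12\sum_{x,y}u_xu_y|\Phi(x)-\Phi(y)|^2,\qquad\text{so}\qquad\big|\|u\|_k-r|u|\big|\le\varepsilon\sum_x|u_x|.$$
By (5), the vector $\zeta'/r$ is $(2\varepsilon\sqrt N/r)$-round in $1_A^\perp$. Take $N=\lfloor\varepsilon^{-c}\rfloor$ with $c$ small. For all sufficiently small $\varepsilon$, Theorem 7(b) and the first part of (15) give
$$\kappa\ge cr\sqrt{\log N}\ge c\,r_0\sqrt{\log(1/\varepsilon)}.$$
Let $r_0$ increase to $r_\infty$. ∎

**Example 12.** The Gaussian, Laplace and Matérn kernels on $\mathbb R^d$ have $r_\infty>0$, so their amplification has order $\sqrt{\log(1/\varepsilon)}$. For the middle row of the table in §1.1, take $X=\mathbb N$ and $\Phi(x)$ proportional to $(\log(x+2))^{-1/4}e_x$. The feature set is precompact, but $W=\infty$ by (F2).

## 6 Conclusion

For binary experiments and kernel classes, the information processing equality can be reversed exactly when the Gaussian width is finite. That width, familiar as a measure of the complexity of a model class, here measures how weak the equivalent channel must be. When it is infinite, a channel of accuracy $\varepsilon$ need only pay for the widest $1/\varepsilon$ points.

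Two limitations remain. We have not determined whether the factor $\sqrt{\log\log(1/\varepsilon)}$ in Theorem 11(a) is needed; it would disappear if Theorem 7(a) held with $\delta=N^{-C}$. Also, our kernel class carries the linear loss that defines MMD, and we have not treated its composition with other losses.

## Appendix A. Precursors of the Techniques

Identity (1) is the classical Gaussian embedding of Hilbert space in $L_1$. Its mean-square form for MMD appears in Kanagawa et al. (2018, Proposition 6.1). Fact (F3) is the injectivity of the cosine transform on even measures, and is closely related to Hardin (1981). Theorem 3 adds the observation that an embedding in $L_1$ comes from a channel only if it can be made nonnegative with constant mass, and it computes the cost of doing so. In finite dimensions, channels that favour outputs correlated with the input are familiar from local privacy (Duchi, Jordan and Wainwright, 2013).

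Stability estimates for the inverse cosine transform were proved by Bourgain and Lindenstrauss (1988) and Hug and Schneider (2002). They control general Lipschitz test functions, with a Hölder exponent of order $1/d$. They therefore require accuracy exponential in $d$, and in our application $d$ can be $N-1$. Theorem 7 gives only a lower bound up to constants, but its accuracy requirement is quasi-polynomial in $N$ and independent of $d$.

The functional $\nu_\xi$ in Lemma 8 is integration against the Lévy measure of a $1$-stable law, as in Molchanov, Schmutz and Stucki (2014, §3). Derivative bounds for the softmax are standard in Gaussian approximation (Chernozhukov, Chetverikov and Kato, 2013). Low-degree Hermite approximation of polytopes is due to Klivans, O'Donnell and Servedio (2008). Transferring an approximation of small Fourier norm between distributions is the method of small-bias spaces (De et al., 2010), and our exponent $\log N\log\log N$ parallels the bound of Mansour (1995) for DNF formulas.

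## References

Agrawal, R. and Horel, T. (2021). Optimal bounds between $f$-divergences and integral probability metrics. *JMLR* 22.

Bishop, C. M. (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bourgain, J. and Lindenstrauss, J. (1988). Projection bodies. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41.

De, A., Etesami, O., Trevisan, L. and Tulsiani, M. (2010). Improved pseudorandom generators for depth 2 circuits. *RANDOM*.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013). Local privacy, data processing inequalities, and minimax rates. arXiv:1302.3203.

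Gopalan, P., Prabhakaran, M. and Tankala, P. (2026). Universal hardness from masking channels. arXiv:2611.05296.

Hardin, C. D. (1981). Isometries on subspaces of $L^p$. *Indiana University Mathematics Journal* 30.

Hug, D. and Schneider, R. (2002). Stability results involving surface area measures of convex bodies. *Rendiconti del Circolo Matematico di Palermo*, Supplement 70.

Iacovissi, L., Lu, N. and Williamson, R. C. (2026). Corruptions of supervised learning problems: typology and mitigations. *JMLR* 27.

Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Mansour, Y. (1995). An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *Journal of Computer and System Sciences* 50.

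Molchanov, I., Schmutz, M. and Stucki, K. (2014). Invariance properties of random vectors and stochastic processes based on the zonoid concept. *Bernoulli* 20, 1210–1233.

Williamson, R. C. and Cranko, Z. (2022). Information processing equalities and the information–risk bridge. arXiv:2207.11987.
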